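# Punctuated Equilibria Beyond the Error Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vose and Liepins defined simple genetic search for every mixing matrix whose twist is triangular in the Walsh basis. We determine, up to a constant factor in the exponent, how small a fitness plateau such a search can take over. Strings have length $\ell$, the population is infinite and initially uniform, and the mutation rate $\mu$ and the fitness advantage are fixed. Under ordinary crossover and mutation, a plateau whose density is below a constant is never taken over. We construct a matrix in the class that agrees with one-point crossover and mutation on identical parents and on all schemata of order at most $\mu\ell/20$. At small crossover rates it nevertheless takes over a plateau of density at most $2^{-\mu\ell/(12\log_2\ell)}$ in $O(\ell/\log\ell)$ generations. Conversely, for large $\ell$, no matrix in the class with mutation rate $\mu$ takes over any plateau of density below $2^{-48\ell/\log_2\ell}$ within $2^{\sqrt\ell}$ generations. The largest possible number of eigenvalues of the twist above a fixed $\theta\in(0,1/2)$ is $2^{\Theta(\ell/\log\ell)}$.

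## 1. Introduction

A genetic algorithm alternates selection, which concentrates a population, with recombination, which spreads it out. Vose and Liepins [15] explained punctuated equilibrium as an interplay of these two tendencies. Their model does not prescribe a recombination procedure. It accepts any matrix $M$ such that:

1. $M$ describes a two-parent rule that commutes with exclusive-or.
2. the twist $M_*$ of $M$ is lower triangular in the Walsh basis.

They analyzed dispersion through the eigenvalues of $M_*$, and they proposed studying members of the class other than crossover with mutation.

The best known quantitative effect of dispersion is the error threshold: at a fixed mutation rate, a bounded fitness advantage cannot gather the population into a very small set. We ask how much of this effect follows from conditions 1 and 2. Say that a rule has mutation rate $\mu$ if the offspring of identical parents is a copy with each bit flipped independently with probability $\mu$. Fix $\mu$ and the fitness advantage, start from the uniform infinite population, and let the favored set have density $2^{-r}$.

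Ordinary crossover with mutation can take over the set only for bounded $r$. Condition 1 alone allows $r=\ell-O(1)$. We show that under conditions 1 and 2 together, the largest $r$ attainable in polynomially many generations is of order exactly $\ell/\log\ell$. The example that attains this order is a short procedure, designed together with its favored set. The matching bound applies to every matrix in the class with mutation rate $\mu$, and to every favored set.

Koehler [9] proved the conjecture of [15] on the spectrum for one-point crossover with mutation. Vose and Wright [16] extended the Walsh analysis to general distributions of crossover and mutation masks, and Wright [17] gives the resulting exact schema equations. The error threshold is due to Eigen [8]. It has been studied in the presence of crossover in [6, 7, 11]. These works concern crossover and mutation as usually performed, and we know of no earlier quantitative bound for the whole class. Our example combines two ideas from other fields: the parity boxes of Popescu and Rohrlich [13], in their many-party form [3], and the blocks of logarithmic size in the tribes function of Ben-Or and Linial [5].

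Sections 2 and 3 set up the model and relate it to Bell's notion of locality. Section 4 bounds the spectrum and constructs the example. Section 5 applies both to selection. We assume elementary probability, entropy, and Fourier analysis on binary strings (at the level of Ref. [12]).

## 2. Preliminary considerations

Let $\Omega$ be the set of binary strings of length $\ell$, and let $N=2^\ell$. We write $\oplus$ for exclusive-or, $\otimes$ for logical-and, and $|x|$ for the number of ones in $x$. A string is identified with the set of loci at which it has ones, and also with the integer $\sum_{j=1}^\ell x_j2^{j-1}$. The symbol $\log$ denotes the base 2 logarithm, and $0^0=1$.

The Walsh matrix $W$ has entries $w_{k,x}=(-1)^{|k\otimes x|}$. (The ordering used in [15] corresponds to numbering the loci from the other end, which affects none of our statements.) For a probability vector $p$, put $\hat p(k)=\sum_x w_{k,x}\,p(x)$.

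A *mixing matrix* is a nonnegative symmetric matrix $M=(m_{x,y})$ such that $\sum_z m_{x\oplus z,y\oplus z}=1$ for all $x,y$. Parents $x$ and $y$ produce $z$ with probability $m_{x\oplus z,y\oplus z}$. We write $\mathcal M(p)$ for the distribution of the offspring when the parents are drawn independently from $p$. The operator $\mathcal M$ commutes with translations of $\Omega$.

The twist $M_*$ has $a,d$th entry $m_{a\oplus d,a}$. Its $d$th column is a probability vector

$$P_d(a)=m_{a\oplus d,\,a},\qquad\text{and}\qquad P_d(a)=P_d(a\oplus d). \tag{1}$$

The offspring of $x$ and $y$ is $x\oplus a$, where $a$ is drawn from $P_{x\oplus y}$. Conversely, any family of probability vectors with the symmetry in (1) defines a mixing matrix.

Let $\gamma_{k,b}$ be the entries of $N^{-1}WM_*W$, a matrix similar to $M_*$. Then

$$\hat P_d(k)=\sum_b\gamma_{k,b}\,w_{b,d}. \tag{2}$$

Put $\lambda_k=\gamma_{k,k}$ and $\nu=N^{-1}\sum_dP_d$.

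**Lemma 1.** *For every mixing matrix:*

1. *$\gamma_{k,b}=\gamma_{k,b\oplus k}$ and $\sum_b\gamma_{k,b}^2\le1$.*
2. *$\lambda_k=\hat\nu(k)$, and $|\lambda_k|\le 1/2$ for $k\ne0$.*
3. *$\widehat{\mathcal M(p)}(k)=\sum_b\gamma_{k,b}\,\hat p(k\oplus b)\,\hat p(b)$. In particular, $\mathcal M$ fixes the uniform population.*

**Proof.** The symmetry in (1) gives $\hat P_d(k)=w_{k,d}\hat P_d(k)$, which by (2) is the first identity. The inequality follows from Parseval's identity and $|\hat P_d(k)|\le1$.

Hence $\lambda_k=\gamma_{k,0}$ is the average of $\hat P_d(k)$ over $d$. If $k\neq0$, then $\hat P_d(k)$ vanishes for the half of all $d$ with $w_{k,d}=-1$. This proves part 2.

Finally, $\widehat{\mathcal M(p)}(k)=\sum_{x,y}p(x)p(y)\,w_{k,x}\hat P_{x\oplus y}(k)$, and substituting (2) gives part 3. ∎

In [15], triangularity is used to prove local stability for $\mathcal M$, and global convergence is inferred from two conjectures. This qualitative conclusion does not need triangularity. The following argument is Boltzmann's, in a form familiar for recombination and other quadratic systems [1, 14].

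**Theorem 1.** *Let $H$ denote entropy in bits. Every mixing matrix satisfies $H(\mathcal M(p))\ge H(p)$. If $M$ is positive, then $\mathcal M^t(p)$ converges to the uniform population for every $p$.*

**Proof.** Draw $x,y$ independently from $p$, put $d=x\oplus y$, and draw $a$ from $P_d$. Both $z=x\oplus a$ and $z'=y\oplus a$ have distribution $\mathcal M(p)$, and $z\oplus z'=d$. Since $a$ and $x$ are independent given $d$,

$$2H(\mathcal M(p))\ge H(z,z')=H(d)+H(z\mid d)\ge H(d)+H(x\mid d)=2H(p).$$

If $M$ is positive, choose $\beta\in(0,1)$ such that all its entries are at least $\beta/N$. Then $M=(1-\beta)M'+\beta M''$, where $M'$ is a mixing matrix and every entry of $M''$ is $1/N$. The offspring under $M''$ is uniform. Concavity of entropy gives $\ell-H(\mathcal M(p))\le(1-\beta)(\ell-H(p))$. ∎

It remains to find out what triangularity says about the strength of dispersion.

## 3. Formalization

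Throughout, $0<\mu\le1/2$ and $\rho=1-2\mu$. In asymptotic statements $\mu$ is fixed and $\ell\to\infty$.

**Definition 1.** A mixing matrix is *admissible* if $\gamma_{k,b}=0$ whenever $b>k$. It has *mutation rate* $\mu$ if $P_0(a)=\mu^{|a|}(1-\mu)^{\ell-|a|}$.

The admissible matrices are those of [15, Definition 1]. For them, the $\lambda_k$ are the eigenvalues of $M_*$. We let $Z(\theta)$ be the number of $k$ with $|\lambda_k|\ge\theta$.

**Definition 2.** A mixing matrix is:

1. *no-signalling* if, for every set of loci, the marginal of $P_d$ on that set depends only on the bits of $d$ in that set. Equivalently, $\hat P_d(k)$ depends on $d$ only through $d\otimes k$.
2. *local* if $P_d$ is the distribution of $u\oplus(\xi\otimes d)$, where the joint distribution of the mutation mask $u$ and the crossover mask $\xi$ does not depend on $d$ and is unchanged by complementing $\xi$.
3. *standard* if it is local with $u$ and $\xi$ independent.

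One-point, $n$-point and uniform crossover followed by mutation are standard. The first two names come from physics. Regard locus $j$ as a party that receives $d_j$ and answers $a_j$. The four maps $d_j\mapsto u_j\oplus \xi_jd_j$ are all the maps from one bit to one bit. Hence crossover with mutation, with arbitrarily correlated masks, is a local hidden variable model in the sense of Bell [4]. The no-signalling condition of [13] says that the chance of the offspring lying in a schema depends only on the parents' bits at the fixed positions of that schema.

**Lemma 2.** *Local matrices are no-signalling, and no-signalling matrices are admissible.*

**Proof.** For a local matrix, $\hat P_d(k)$ is the expectation of $w_{k,u}\,w_{\xi,\,d\otimes k}$. For a no-signalling matrix, (2) involves only strings $b\subseteq k$, and these satisfy $b\le k$. ∎

**Definition 3.** Let $A\subseteq\Omega$ be nonempty, with *density* $\alpha=|A|/N$. A *plateau of height $K\ge1$ on $A$* is a fitness function $f$ with $f=1$ off $A$ and $0<f\le K$ on $A$. Genetic search on $f$ is the sequence

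$$p^0=\text{uniform},\qquad s^t(x)=\frac{f(x)\,p^t(x)}{\sum_yf(y)\,p^t(y)},\qquad p^{t+1}=\mathcal M(s^t).$$

Note that $f$ need not be constant on $A$.

## 4. Basic properties

We first give triangularity a procedural meaning. An *editing process* starts from a string drawn from $P_0$ and visits the loci in the order $\ell,\ell-1,\dots,1$. At locus $j$ it makes an *attempt* with a probability $\pi_j(a)$ that depends on the current string $a$. An attempt flips bit $j$ if a fresh fair coin shows heads. Related models of online control appear in [2, 10].

**Lemma 3.** *If $M$ is admissible, then $\nu$ is the final distribution of an editing process.*

**Proof.** Let $\nu_j$ be the average of $P_d$ over those $d$ with $d_1=\dots=d_j=0$. Let $\nu_j'$ be the average over those $d$ with $d_1=\dots=d_{j-1}=0$ and $d_j=1$. Then $\nu_\ell=P_0$, $\nu_0=\nu$, and $\nu_{j-1}=(\nu_j+\nu'_j)/2$. By (2),

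$$\hat\nu_j(k)-\hat\nu'_j(k)=2\sum_{2^{j-1}\le b<2^j}\gamma_{k,b}.$$

Suppose $k_j=0$. Every $b$ in the sum then satisfies $b\oplus k>k$, so $\gamma_{k,b}=\gamma_{k,b\oplus k}=0$. Hence $\nu_j$ and $\nu_j'$ have the same marginal on the loci other than $j$.

It follows that flipping bit $j$ with probability

$$\pi_j(a)=\max\{0,\,1-\nu'_j(a)/\nu_j(a)\}$$

carries $\nu_j$ to $\nu'_j$, where we put $\pi_j(a)=0$ if $\nu_j(a)=0$. Flipping with half that probability carries $\nu_j$ to $\nu_{j-1}$. ∎

**Lemma 4.** *Run $i\ge0$ independent copies of an editing process with mutation rate $\mu$. Let $S$ be the exclusive-or of their final strings, and let $D$ be the set of loci at which some copy makes an attempt. For every string $s$ and every set $J$ of loci,*

$$\Pr[S=s,\ D=J]\le N^{-1}(1+\rho^i)^\ell.$$

**Proof.** Let $U$ be the exclusive-or of the initial strings. Its bits are independent, and each takes either value with probability at most $(1+\rho^i)/2$. The event requires $U_j=s_j$ for all $j\notin J$.

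Now condition on the initial strings and run the copies side by side. For $j\in J$, the event requires that some copy attempts at $j$ and that $S_j=s_j$. This is decided when $j$ is visited. Because the coins are fair, it has probability at most $1/2$ given everything earlier. The probability in question is therefore at most $2^{-|J|}\big((1+\rho^i)/2\big)^{\ell-|J|}$. ∎

The next theorem is the main estimate. Lemma 4 would show that $S$ is well spread if $D$ could be predicted. For a random sample of the copies, $D$ can be predicted from the copies outside the sample, except at loci where the sample expects about one attempt. A given locus is in this exceptional position at only boundedly many dyadic sampling rates.

**Theorem 2.** *Let $M$ be admissible with mutation rate $\mu$. Let $t\geq 1/\mu$ be an integer, and put $n=\lfloor\log(2\mu t)\rfloor$. Then*

$$\operatorname{tr}M_*^{\,t}\le e^{16\ell/n}.$$

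**Proof.** Run $t$ independent copies of the process of Lemma 3, and let $S$ be the exclusive-or of their final strings. By Lemma 1,

$$\operatorname{tr}M_*^{\,t}=\sum_k\hat\nu(k)^t=N\Pr[S=0]. \tag{3}$$

Let $q\in\{2^{-1},\dots,2^{-n}\}$ and $I\subseteq\{1,\dots,t\}$. Let $X_j$ and $Y_j$ count the copies inside and outside $I$, respectively, that attempt at $j$. Put $y_j=q(Y_j+1)$ and

$$\phi_j=\begin{cases}y_j/(1+y_j)&\text{if }X_j>0,\\ 1/(1+y_j)&\text{if }X_j=0,\end{cases}\qquad\quad \Phi=(1+\rho^{|I|})^{-\ell}\prod_{j=1}^\ell\phi_j .$$

First fix $q$ and $I$, and condition on the copies outside $I$. The $y_j$ are then constants, and $S=0$ prescribes the exclusive-or of the copies in $I$. The product $\prod_j\phi_j$ depends only on the set $J=\{j:X_j>0\}$, and its sum over all $J$ is 1. Lemma 4 therefore gives

$$\mathcal E\big[\mathbf 1_{S=0}\,\Phi\big]\le N^{-1}, \tag{4}$$

where $\mathcal E$ denotes expectation.

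Next fix the outcome of all $t$ copies. Choose $q$ uniformly among its $n$ values, and place each copy in $I$ independently with probability $q$. We claim that the mean of $-\ln\Phi$ is at most $16\ell/n$.

For given $q$, the mean of $\ln(1+\rho^{|I|})$ is at most $(1-2\mu q)^t\le e^{-2\mu qt}$. Since $2\mu t\ge2^n$, the sum of these bounds over $q$ is at most $e^{-1}+e^{-2}+e^{-4}+\cdots<1$.

Consider a locus $j$ at which $c$ copies attempt, and put $z=cq$. For given $q$, the event $X_j=0$ contributes

$$(1-q)^c\ln\big(1+q(c+1)\big)\le q+ze^{-z}$$

to the mean of $-\ln\phi_j$. If $c=0$, there is no other contribution.

Suppose $c\ge1$. On the event $X_j>0$ we have $-\ln\phi_j=\ln(1+1/y_j)\le y_j^{-1/2}$. A binomial variable $Y$ with $i$ trials and success probability $1-q\geq 1/2$ satisfies $\mathcal E[1/(Y+1)]\le2/(i+1)$. By Cauchy–Schwarz,

$$\mathcal E\,[q(Y+1)]^{-1/2}\le\sqrt{\frac{2}{q(i+1)}}. \tag{5}$$

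Taking $i=c$ bounds the contribution of $X_j>0$ by $\sqrt{2/z}$. Alternatively, sum over the $c$ attempting copies the contribution of the event that this copy lies in $I$. Each such event has probability $q$, and given it, (5) applies with $i=c-1$. This bounds the same contribution by $cq\sqrt{2/(cq)}=\sqrt{2z}$.

Since $ze^{-z}\le\frac12\min(z^{1/2},z^{-1/2})$, the mean of $-\ln\phi_j$ for given $q$ is at most

$$q+2\min(z^{1/2},z^{-1/2}).$$

As $q$ varies, $z$ runs through a geometric progression of ratio 2. The sum of these bounds over $q$ is therefore at most $1+4/(1-2^{-1/2})<15$. Adding the loci and dividing by $n$ proves the claim.

By Jensen's inequality, the mean of $\Phi$ over $q$ and $I$ is at least $e^{-16\ell/n}$ for every outcome. Averaging (4) over $q$ and $I$ now gives $\Pr[S=0]\le N^{-1}e^{16\ell/n}$, and (3) completes the proof. ∎

**Corollary 1.** *Fix $0<\varepsilon<1$. For large $\ell$, every admissible matrix with mutation rate $\mu$ satisfies*

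$$\log Z\big(2^{-3\ell^{1-\varepsilon}}\big)\le\frac{23.5\,\ell}{\varepsilon\log\ell}.$$

**Proof.** For even $t$ we have $Z(\theta)\,\theta^t\le\operatorname{tr}M_*^{\,t}$. Take $t$ even and asymptotic to $\ell^\varepsilon/\log^2\ell$. Then $n\sim\varepsilon\log\ell$ and $t\log(1/\theta)=O(\ell/\log^2\ell)$. Finally, $16/\ln2<23.1$. ∎

We now construct a matrix that attains this order. Put

$$B=\lceil 8\mu^{-1}\ln\ell\rceil,\qquad n=\lfloor\ell/B\rfloor,\qquad r=\lceil n/2\rceil .$$

Choose $n$ disjoint *blocks* of $B$ loci each. Choose a linear code $V\subseteq\mathcal Z_2^n$ of dimension $r$ whose nonzero words have weight greater than $n/10$. Such a code exists by the Gilbert–Varshamov argument. Indeed, a maximal linear code with this weight property has covering radius at most $n/10$, and a ball of that radius has fewer than $2^{n/2}$ points.

Let $A$ be the set of strings whose vector of block parities lies in $V^\perp$. It is a subgroup of density $2^{-r}$.

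Bitwise mutation may be performed by marking each locus with probability $2\mu$ and then randomizing the marked loci. *Guarded mutation*, for parents with difference $d$, modifies the second step:

1. Mark each locus independently with probability $2\mu$, and let $R_i$ be the set of marked loci in block $i$. Independently draw $c$ uniformly from $V^\perp$.
2. Call block $i$ *active* if $|R_i|\ge\mu B$ and the parents differ somewhere in $R_i$.
3. Let the mask $a$ be zero at unmarked loci. At marked loci let it be uniformly random, subject to having parity $c_i$ on every active block $i$.

Let $Q_d$ be the distribution of $a$. Given a crossover rate $\chi$, define $M^\chi$ by the following rule. With probability $\chi$, perform one-point crossover, keep a random child, and apply ordinary mutation. Otherwise, copy a random parent and apply guarded mutation.

**Theorem 3.** *Fix $0\le\chi<1$, let $\ell$ be large, and put $\kappa=(1-\chi)(1-1/\ell)$. Then $r\ge\mu\ell/(12\log\ell)$, and:*

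1. *$M^\chi$ is no-signalling, hence admissible. It has mutation rate $\mu$, and it is positive if $\chi>0$.*
2. *For all parents and every schema of order at most $\mu\ell/20$, the offspring lies in the schema with the same probability as under one-point crossover at rate $\chi$ with mutation at rate $\mu$.*
3. *If the population $s$ is constant on cosets of $A$, then $\mathcal M(s)(A)\ge\kappa\,s(A)$.*
4. *$Z(\kappa/2)\ge2^r$.*

**Proof.** The bound on $r$ follows from $r\sim\mu\ell/(16\ln\ell)$ and $16\ln2<12$.

Fix $k$ and the marks, and let $v\in\mathcal Z_2^n$ indicate the blocks in which $k$ contains a marked locus. Given $c$, the expectation of $w_{k,a}$ factors over the blocks and the remaining loci. It equals $(-1)^{c\cdot v}$ if both of the following hold, and it is zero otherwise:

- $k$ contains no marked locus outside the blocks;
- every block $i$ with $v_i=1$ has $R_i\subseteq k$ and is active.

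Averaging over $c$ replaces $(-1)^{c\cdot v}$ by the indicator of $v\in V$. Thus $\hat Q_d(k)$ is the probability, over the marks, that both conditions hold and $v\in V$.

When $R_i\subseteq k$, the activity of block $i$ depends on $d$ only through $d\otimes k$. The same is therefore true of $\hat Q_d(k)$. Choosing a random parent multiplies $\hat Q_d(k)$ by $(1+w_{k,d})/2$, and the crossover branch is standard. Hence $M^\chi$ is no-signalling.

The case $v=0$ contributes $\rho^{|k|}$ to $\hat Q_d(k)$, which is the transform of ordinary mutation. A nonzero $v$ can contribute only if $d\otimes k\ne0$ and

$$|k|\ge|v|\,\mu B>\mu Bn/10\ge\mu\ell/20 .$$

So $Q_0$ is ordinary mutation, and every $Q_d$ agrees with ordinary mutation on any set of at most $\mu\ell/20$ loci. Positivity comes from the crossover branch. This proves parts 1 and 2.

Now let $d$ be uniform on a coset of $A$. Given its block parities, $d$ is uniform on each block subject to that parity. It therefore vanishes on $R_i$ with probability at most $2^{1-|R_i|}$. Chernoff's inequality gives $\Pr[|R_i|<\mu B]\le e^{-\mu B/4}$. Hence

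$$\Pr[\text{some block is inactive}]\le n\big(e^{-\mu B/4}+2^{1-\mu B}\big)\le 3n/\ell^2\le1/\ell. \tag{6}$$

When all blocks are active, the block parities of $a$ are $c$, so $a\in A$.

For part 3, condition on the cosets of the two parents. Their difference is then uniform on a coset. By (6), guarded mutation leaves the copied parent in its own coset with probability at least $1-1/\ell$.

For part 4, let $k$ be one of the $2^r-1$ nonzero strings with $w_{k,x}=1$ for all $x\in A$. The set $\{d:w_{k,d}=1\}$ has density $1/2$ and is a union of cosets of $A$. Given $d$ and the marks, the expectation of $w_{k,a}$ is nonnegative, and it is 1 when all blocks are active. By (6), the guarded branch contributes at least $\kappa/2$ to $\lambda_k$. The crossover branch contributes $\chi\rho^{|k|}\Pr[\xi\otimes k=0]\ge0$. Together with $\lambda_0=1$, this gives $2^r$ eigenvalues. ∎

**Corollary 2.** *Fix $0<\theta<1/2$. For large $\ell$, the maximum of $\log Z(\theta)$ over admissible matrices with mutation rate $\mu$ lies between $\mu\ell/(12\log\ell)$ and $24\ell/\log\ell$.*

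**Proof.** Use Theorem 3 with $\chi<1-2\theta$, and Corollary 1 with $\varepsilon=0.99$. ∎

For comparison, a standard matrix with mutation rate $\mu$ has

$$0\le 2\lambda_k=2\rho^{|k|}\Pr[\xi\otimes k=0]\le\rho^{|k|}\qquad(k\ne0), \tag{7}$$

so its $Z(\theta)$ is bounded by a polynomial in $\ell$.

## 5. Punctuated equilibria

The following lemma turns spectral information into stasis for the full nonlinear dynamics. Its proof is in the appendix. For functions on $\Omega$, we use the inner product $\langle g,h\rangle=N^{-1}\sum_xg(x)h(x)$ and its norm, and we write $w_k$ for the $k$th row of $W$.

**Lemma 5.** *Let $M$ be a mixing matrix, let $f$ be a plateau of height $K$ on a set $A$ of density $\alpha$, and let $T$ be a positive integer or $\infty$. Put*

$$\lambda=\max_{k\ne0}2|\lambda_k|,\qquad\tau=\sum_{0\le i<T}\lambda^i,\qquad\delta=\max_\varphi\sum_{k\ne0}2|\lambda_k|\,\langle\varphi,w_k\rangle^2,$$

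*where $\varphi$ ranges over functions of norm 1 that vanish off $A$. If*

$$4K\tau\delta\le1\qquad\text{and}\qquad100K^2\tau^3\sqrt\alpha\le1,$$

*then $p^t(A)\le2\alpha$ for all $t\le T$.*

By Lemma 1 we have $\lambda\le1$. By Cauchy–Schwarz, $\langle\varphi,w_k\rangle^2\le\alpha$. Hence, for every $\theta>0$,

$$\tau\le T,\qquad\delta\le2\theta+\alpha Z(\theta). \tag{8}$$

As a baseline, we record a form of the usual error threshold.

**Theorem 4.** *For all $\mu$ and $K$ there is $\alpha_0>0$, independent of $\ell$, with the following property. If $M$ is standard with mutation rate $\mu$, and $f$ is a plateau of height $K$ on a set $A$ of density $\alpha\le\alpha_0$, then $p^t(A)\le2\alpha$ for all $t$.*

**Proof.** Take $T=\infty$. By (7), $\tau\le1/(2\mu)$. Bonami's hypercontractive inequality [12, Chapter 9] states that

$$\sum_k\rho^{|k|}\langle\varphi,w_k\rangle^2\le\Big(N^{-1}\sum_x|\varphi(x)|^{1+\rho}\Big)^{2/(1+\rho)}.$$

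With (7) and Hölder's inequality, this gives $\delta\le\alpha^{(1-\rho)/(1+\rho)}$. Lemma 5 applies once $\alpha$ is small enough. ∎

Guarded mutation behaves very differently, although schemata of order up to $\mu\ell/20$ cannot detect it in a single mating.

**Theorem 5.** *Fix $0\le\chi<1$ and $K>1/(1-\chi)$, and let $\ell$ be large. Take $M^\chi$, $A$, $r$ and $\kappa$ from Theorem 3, and let $f=K$ on $A$ and $f=1$ elsewhere. Then for all $t$,*

$$\sum_x|p^t(x)-p^0(x)|\le(4K)^t\,2^{-r}\qquad\text{and}\qquad\frac1{p^t(A)}\le\frac{2^r}{(\kappa K)^t}+\frac{K-1}{\kappa K-1}.$$

**Proof.** Let $\Delta_t$ be the sum on the left. Selection moves $p^t$ by at most $2(K-1)p^t(A)\le2(K-1)(2^{-r}+\Delta_t)$ in the same metric. The operator $\mathcal M$ fixes $p^0$ and at most doubles distances, since it applies a stochastic map to a pair of independent parents. Hence $2^{-r}+\Delta_{t+1}\le4K(2^{-r}+\Delta_t)$, which gives the first inequality.

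Selection and mixing both commute with translations by $A$. Hence every $s^t$ is constant on cosets of $A$. Since $s^t(A)=Kp^t(A)/\big(1+(K-1)p^t(A)\big)$, part 3 of Theorem 3 gives

$$\frac1{p^{t+1}(A)}\le\frac1{\kappa K}\cdot\frac1{p^t(A)}+\frac{K-1}{\kappa K}. \tag{9}$$

For large $\ell$ we have $\kappa K>1$, and iterating (9) gives the second inequality. ∎

This trajectory is a punctuated equilibrium. The population stays within $2^{-r/2}$ of uniform for $r/(2\log 4K)$ generations. After $O(r)$ generations, and at all later times, the proportion in $A$ is at least

$$\frac{(1-\chi)K-1}{K-1}-o(1).$$

For any fixed $K>1$, this is as close to 1 as desired when $\chi$ is small. By (9), the rise from any fixed positive proportion to within any fixed distance of this level takes a bounded number of generations. By translation, the same matrix takes over whichever coset of $A$ is favored.

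We now show that the exponent $\ell/\log\ell$ cannot be improved, even with a very large fitness advantage and a very long wait.

**Theorem 6.** *Fix $\mu$ and $0<\varepsilon<1$, and let $\ell$ be large. Let $M$ be any admissible matrix with mutation rate $\mu$. Let $f$ be any plateau of height $K\le2^{\ell^{1-\varepsilon}}$ on a set $A$ of density*

$$\alpha\le2^{-24\ell/(\varepsilon\log\ell)}.$$

*Then $p^t(A)\le2\alpha$ for all $t\le2^{\ell^{1-\varepsilon}}$.*

**Proof.** Take $T=\lfloor2^{\ell^{1-\varepsilon}}\rfloor$ and $\theta=2^{-3\ell^{1-\varepsilon}}$. By (8) and Corollary 1,

$$4K\tau\delta\le4\cdot2^{2\ell^{1-\varepsilon}}\Big(2\theta+2^{-\ell/(2\varepsilon\log\ell)}\Big)\to0 .$$

Also $K^2\tau^3\sqrt\alpha\le2^{5\ell^{1-\varepsilon}}\sqrt\alpha\to0$. Both limits are uniform in $M$ and $f$, so Lemma 5 applies. ∎

Triangularity is essential here. Consider the rule that mutates the offspring of identical parents and otherwise copies a random parent unchanged. It is a mixing matrix with mutation rate $\mu$, and it satisfies part 3 of Theorem 3 for every subgroup $A$, with $\kappa=1-1/|A|$. By (9), it takes over subgroups of large constant size.

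Finally, no correlation between the crossover and mutation masks can reproduce Theorem 5. The takeover in that theorem requires nonlocality in Bell's sense.

**Theorem 7.** *Fix $\mu$ and let $\ell$ be large. Let $M$ be local with mutation rate $\mu$, and let $f$ be a plateau of height $K\le2^{\ell^{1/4}}$ on a set $A$ of density $\alpha\le2^{-\ell^{2/3}}$. Then $p^t(A)\le2\alpha$ for all $t\le2^{\ell^{1/4}}$.*

**Proof.** Put $n=\lceil(\ln\ell)/(2\mu)\rceil$, so that $(1+\rho^n)^\ell\le e$. Draw $t\ge n$ independent pairs of masks $(u^i,\xi^i)$. Let $U$ be the exclusive-or of the $u^i$, and let $D$ be the union of the $\xi^i$.

For independent uniform $d^i$, the strings $u^i\oplus(\xi^i\otimes d^i)$ are independent samples of $\nu$. Given the masks, their exclusive-or is uniform on $D$ and equals $U$ off $D$. By (3),

$$\operatorname{tr}M_*^{\,t}=\mathcal E\big[2^{\ell-|D|}\,\mathbf 1_{U=0\text{ off }D}\big].$$

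For a set $I$ of $n$ indices, let $D_I$ be the union of the $\xi^i$ with $i\notin I$. For fixed masks and random $I$, each locus of $D$ is missing from $D_I$ with probability at most $n/t$. By Markov's inequality, at least half of the sets $I$ satisfy $|D\setminus D_I|\le2\ell n/t$. So for some fixed $I$, this event carries at least half of the expectation above.

Condition on the pairs outside $I$. The event leaves at most $(\ell+1)^{2\ell n/t}$ possible values $J$ of $D$. For each of them, $U$ vanishes off $J$ with probability at most $\big((1+\rho^n)/2\big)^{\ell-|J|}$. Hence

$$\operatorname{tr}M_*^{\,t}\le2e\,(\ell+1)^{2\ell n/t}.$$

Take $t$ even and asymptotic to $\ell^{3/8}$, and let $\theta=2^{-3\ell^{1/4}}$. Then $\log Z(\theta)=O(\ell^{5/8}\log^2\ell)$. By (8), Lemma 5 applies with $T=\lfloor2^{\ell^{1/4}}\rfloor$. ∎

## 6. Summary and future research

Every positive mixing matrix disperses a population, but the strength of dispersion varies widely within the class of Vose and Liepins. Fix the mutation rate and a plateau height $K>1$. The table gives the largest $r$ for which some plateau of density $2^{-r}$ can attract half of an initially uniform infinite population in polynomially many generations.

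| Mixing matrices | Largest $r$ |
|---|---|
| standard | $O(1)$ |
| local | at most $\ell^{2/3}$ |
| no-signalling | $\Theta(\ell/\log\ell)$ |
| admissible | $\Theta(\ell/\log\ell)$ |
| all | $\ell-O(1)$ |

Triangularity thus accounts for exactly a factor of order $\log\ell$. The rest of the classical error threshold does not follow from it, even together with exact schema equations up to order $\mu\ell/20$.

Several questions remain. Our upper and lower bounds differ by a factor of order $1/\mu$, which matters when $\mu$ decreases with $\ell$. Theorem 6 concerns finding a plateau from the uniform population. We do not know whether an admissible matrix can hold a much smaller plateau on which the population is placed at the start. The bound for local matrices is probably far from sharp. Finally, matrices that can be realized by measuring an entangled quantum state, one measurement per locus, lie between the local and no-signalling classes, and their place in the table is unknown.

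## Appendix

We prove Lemma 5. Represent a population $p$ by its density $Np=1+h$, where $h$ has mean zero. By Lemma 1, mixing sends $h$ to $Lh+\mathcal Q(h)$. Here $L$ annihilates constants and multiplies $w_k$ by $2\lambda_k$ for $k\ne0$. The function $\mathcal Q(h)$ has mean zero, and for $k\neq 0$,

$$\langle\mathcal Q(h),w_k\rangle=\sum_b\gamma_{k,b}\,\langle h,w_{k\oplus b}\rangle\langle h,w_b\rangle .$$

Since $\sum_b\gamma_{k,b}^2\le1$, applying Cauchy–Schwarz and summing over $k$ gives $\|\mathcal Q(h)\|\le\|h\|^2$. Also $\|L\|=\lambda\le1$.

If $\varphi$ and $\psi$ vanish off $A$, then Cauchy–Schwarz gives $|\langle\psi,L^{i+1}\varphi\rangle|\le\lambda^i\delta\,\|\psi\|\,\|\varphi\|$. Therefore

$$\|\mathbf 1_AL^{i+1}\varphi\|\le\lambda^i\delta\,\|\varphi\|. \tag{10}$$

Write $g_t=Np^t=1+h_t$. We show by induction that, for $t\le T$,

$$\|\mathbf 1_Ag_t\|\le2\sqrt\alpha\qquad\text{and}\qquad\|h_t\|\le3K\tau\sqrt\alpha. \tag{11}$$

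This suffices, because $p^t(A)\le\sqrt\alpha\,\|\mathbf 1_Ag_t\|$. Both bounds hold at $t=0$. Suppose they hold up to some $t<T$.

Put $\varphi_t=(f-1)g_t$, and let $\epsilon_t$ be its mean. Then $\varphi_t$ vanishes off $A$, and

$$\|\varphi_t\|\le2K\sqrt\alpha,\qquad|\epsilon_t|\le2K\alpha\le1/6.$$

After selection the density is $1+h'_t$, where

$$h'_t=\frac{h_t+\varphi_t-\epsilon_t}{1+\epsilon_t}.$$

Since $\tau\ge1$, we have $\|h'_t\|\le6K\tau\sqrt\alpha$. Using $h'_t=h_t+\varphi_t-\epsilon_t-\epsilon_th'_t$, we obtain

$$h_{t+1}=L(h_t+\varphi_t)+e_t,\qquad e_t=\mathcal Q(h'_t)-\epsilon_tLh'_t.$$

The second hypothesis of the lemma gives

$$\|e_t\|\le36K^2\tau^2\alpha+12K^2\tau\alpha^{3/2}\le48K^2\tau^2\alpha\le\frac{\sqrt\alpha}{2\tau}.$$

The same estimates hold at all earlier times. Since $h_0=0$,

$$h_{t+1}=\sum_{i=0}^t\big(L^{i+1}\varphi_{t-i}+L^ie_{t-i}\big).$$

Hence $\|h_{t+1}\|\le2K\tau\sqrt\alpha+\sqrt\alpha/2\le3K\tau\sqrt\alpha$. By (10) and the first hypothesis,

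$$\|\mathbf 1_Ag_{t+1}\|\le\sqrt\alpha+2K\tau\delta\sqrt\alpha+\sqrt\alpha/2\le2\sqrt\alpha .$$

This establishes (11) at $t+1$. ∎
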